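# Nonparametric Frontier Estimation: A Short Proof of the Limit Theorems for Conditional Quantile Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragon, Daouia and Thomas-Agnan (2005) estimate a production frontier by empirical quantiles of the output $Y$ given that the input $X$ is at most $x$. We give a short, self-contained proof of their limit theorems. For a fixed order $\alpha\in(0,1)$, joint asymptotic normality follows from one exact identity and one expansion of a characteristic function. As in their work, the conditional distribution function need only have a positive derivative at the quantile. When $n(1-\alpha)<1$, the same identity shows that the estimator equals the free disposal hull estimator. Its Weibull limit is then computed directly, for a continuously differentiable frontier with positive partial derivatives and a density with a finite positive limit at the frontier point. If a partial derivative vanishes, the limit is degenerate.

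*Key words:* conditional quantile, frontier, asymptotic normality, free disposal hull, Weibull distribution.

## 1 Introduction

A production frontier records the largest output that can be obtained from given inputs. The free disposal hull (FDH) estimator of Deprins, Simar and Tulkens (1984) estimates it by the largest output observed among the firms whose inputs do not exceed $x$. Its Weibull limit is due to Park, Simar and Weiner (2000). Since a single outlier can move a maximum arbitrarily far, Cazals, Florens and Simar (2002) replaced the maximum by an expected maximum of order $m$. Aragon, Daouia and Thomas-Agnan (2005), hereafter ADT, replaced it by a quantile of order $\alpha$.

The central result of ADT is the asymptotic normality of this quantile estimator, at one input level (their Theorem 4.1) and jointly at several (Theorem 4.2). They compute a Gâteaux derivative, split the error into a linear term and a remainder, control a random denominator, and evaluate the second moment of an auxiliary process. A lemma of Ghosh (1971) then disposes of the remainder, and the central limit theorem handles the linear term. Their Theorem 4.3 treats orders $\alpha(n)\to1$. It combines a bound on the spacings of order statistics with the theorem of Park et al. (2000).

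Later work has extended these results. Daouia and Simar (2007) allow several outputs, and Daouia, Florens and Simar (2008) study functional convergence. Daouia, Florens and Simar (2010) generalize Theorem 4.3 through extreme value theory, keeping the spacing bound and a corresponding restriction on $\alpha(n)$. We do not reprove these extensions.

In this paper all three theorems are derived from one fact: the estimator is at most $y$ exactly when a certain sum of independent, three-valued variables is nonnegative. For fixed $\alpha$, we expand the characteristic function of this sum to second order. The argument has no stochastic remainder and no random denominator, and it does not call on a central limit theorem. It is as short for $r$ input levels as for one. For $n(1-\alpha)<1$, the sum is nonnegative exactly when a corner of the production set contains no observation, and it only remains to measure that corner. In both cases the limit is an instance of $(1+z_n/n)^n\to e^z$.

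The ingredients are classical. Turning an event about an ordinary sample quantile into an event about a binomial count goes back at least to Smirnov (1949); see Walker (1968) for several quantiles. Serfling (1980, Section 2.3.3) completes that argument with the Berry–Esseen theorem, and Wretman (1978) with the central limit theorem and Chebyshev's inequality. Huber (1964) inverts monotone estimating equations in the same way and then uses a central limit theorem for arrays. The expansion we use is the one in the textbook proof of the central limit theorem, and the corner argument goes back to Park et al. (2000). Our contribution is to apply the expansion directly to the uncentered, unstandardized sum, for all input levels at once. This makes the intermediate results of those approaches unnecessary.

One could also condition on the number of firms with $X_i\le x$ and quote the limit theorem for ordinary quantiles. That route leaves the work to the quoted theorem, which is itself a special case of Theorem 4.1. It also gives no joint law, because the subsamples for different $x$ overlap.

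Section 2 defines the frontiers, and Section 3 gives the estimator and the exact identity. Section 4 states the limit theorems, numbered as in ADT, and two by-products of the method. Section 5 works out two examples and Section 6 concludes. The proofs are in the Appendix.

## 2 The Frontier of Order $\alpha$

Let $(X,Y)$ be a random vector in $\mathbb R_+^p\times\mathbb R_+$. Inequalities between vectors are componentwise. Write $F_X(x)=P(X\le x)$ and, when $F_X(x)>0$,
$$F(y/x)=P(Y\le y\mid X\le x),\qquad y\in\mathbb R .$$
The frontier of order $\alpha\in(0,1]$ and the full frontier are
$$q_\alpha(x)=\inf\{y\ge0\mid F(y/x)\ge\alpha\},\qquad \varphi(x)=\inf\{y\ge 0\mid F(y/x)=1\}.$$
The function $\varphi$ is nondecreasing in each coordinate, and its definition gives
$$P\big(X\le x,\ Y>\varphi(x)\big)=0. \tag{1}$$
Note that $F_X(x)>0$ whenever $x$ is interior to the support of $X$.

## 3 Nonparametric Estimation

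Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Put $N_x=\sum_i1(X_i\le x)$ and $\widehat F(y/x)=N_x^{-1}\sum_i1(X_i\le x,Y_i\le y)$. The estimator of ADT and the FDH estimator are
$$\widehat q_{\alpha,n}(x)=\inf\{y\ge0\mid \widehat F(y/x)\ge\alpha\},\qquad \widehat\varphi_n(x)=\max_{i\mid X_i\le x}Y_i .$$
We set both equal to $0$ when $N_x=0$. This event has probability $(1-F_X(x))^n\to0$, so the convention affects none of the limits below.

**Proposition 3.1.** *For every $\alpha\in(0,1]$ and $y\ge0$,*
$$\widehat q_{\alpha,n}(x)\le y\iff \sum_{i=1}^n1(X_i\le x)\,\big[1(Y_i\le y)-\alpha\big]\ge0 . \tag{2}$$
*Equivalently, with $B_n(y)=\sum_i1(X_i\le x,\,Y_i>y)$,*
$$\widehat q_{\alpha,n}(x)\le y\iff B_n(y)\le(1-\alpha)N_x . \tag{3}$$
*In particular, $\widehat q_{\alpha,n}(x)=\widehat\varphi_n(x)$ whenever $(1-\alpha)N_x<1$.*

The random denominator of $\widehat F$ has disappeared from (2), and the sum runs over the whole sample whatever $x$ is. Several input levels can therefore be handled together. The last assertion can also be read off the order-statistic formula (5) of ADT.

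## 4 Asymptotic Properties

We begin with a fixed order.

**Theorem 4.1.** *Let $\alpha\in(0,1)$ and $F_X(x)>0$. Suppose that $F(\cdot/x)$ has a derivative $f(q_\alpha(x)/x)>0$ at the point $q_\alpha(x)$. Then $\widehat q_{\alpha,n}(x)\to q_\alpha(x)$ in probability, and*
$$\sqrt n\,\big(\widehat q_{\alpha,n}(x)-q_\alpha(x)\big)\xrightarrow{\mathcal L}N\big(0,\sigma^2(x,\alpha)\big),\qquad \sigma^2(x,\alpha)=\frac{\alpha(1-\alpha)}{f^2(q_\alpha(x)/x)\,F_X(x)} .$$

**Theorem 4.2.** *Suppose that each of $x^1,\dots,x^r$ satisfies the hypotheses of Theorem 4.1, and put*
$$h_\alpha(x,X,Y)=\frac{1(X\le x)\,\big[\alpha-1(Y\le q_\alpha(x))\big]}{f(q_\alpha(x)/x)\,F_X(x)} .$$
*Then*
$$\sqrt n\,\big(\widehat q_{\alpha,n}(x^k)-q_\alpha(x^k)\big)_{1\le k\le r}\xrightarrow{\mathcal L}N_r(0,\Sigma_\alpha),$$
*where $\Sigma_\alpha(x^k,x^l)=E\big[h_\alpha(x^k,X,Y)\,h_\alpha(x^l,X,Y)\big]$.*

These are exactly the statements of ADT. The distribution function need not be continuous or strictly increasing in a neighborhood of the quantile, $X$ may be discrete, and $\Sigma_\alpha$ may be singular.

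We turn to the full frontier. ADT assume a strictly positive density on the frontier. As the frontier has Lebesgue measure zero, this has to be understood as a condition on boundary values. We use it in the following form: $(X,Y)$ has a density $g$, and
$$g(u,y)\to g_0\in(0,\infty)\quad\text{as }(u,y)\to(x,\varphi(x))\text{ with }y<\varphi(u). \tag{4}$$
For example, (4) holds if the support is the region under the frontier and the density is continuous on it and positive at $(x,\varphi(x))$.

**Theorem 4.3.** *Let $x$ be interior to the support of $X$. Suppose that $\varphi$ is continuously differentiable near $x$, with gradient $a=(a_1,\dots,a_p)$ at $x$, and that (4) holds. Put*
$$\ell_x=\frac{g_0}{(p+1)!\,a_1\cdots a_p}\in(0,\infty].$$
*If $\alpha(n)\in(0,1]$ satisfies $n(1-\alpha(n))<1$ for all large $n$, then for every $t>0$,*
$$P\Big(n^{1/(p+1)}\big(\varphi(x)-\widehat q_{\alpha(n),n}(x)\big)\ge t\Big)\longrightarrow\exp\big(-\ell_x\,t^{p+1}\big). \tag{5}$$
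*If all $a_j>0$, the limit law is thus $\mathrm{Weibull}(\mu_x^{p+1},p+1)$ with $\mu_x^{p+1}=\ell_x$. If some $a_j=0$, it is the point mass at zero.*

The condition on the order is weaker than that of ADT, who require $n^{(p+2)/(p+1)}(1-\alpha(n))\to0$. The support need not be compact. ADT do not single out the case of a vanishing partial derivative, in which their constant $\mu_x$ must be read as $+\infty$ (see Section 5.2).

The proof in ADT also yields a linear representation of the estimator. Our proof does not need it, but recovers it by doubling the number of coordinates.

**Proposition 4.4.** *Under the hypotheses of Theorem 4.1,*
$$\sqrt n\,\big(\widehat q_{\alpha,n}(x)-q_\alpha(x)\big)=\frac1{\sqrt n}\sum_{i=1}^nh_\alpha(x,X_i,Y_i)+o_p(1).$$

Finally, identity (3) shows how far the condition on $\alpha(n)$ can be relaxed.

**Proposition 4.5.** *Let $x$, $\varphi$ and $g$ be as in Theorem 4.3, with all $a_j>0$. Let $\alpha(n)$ be any sequence in $(0,1]$ and $c=\limsup_n n(1-\alpha(n))F_X(x)$. Then (5) holds if $c<1$ and fails if $c>1$.*

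This agrees with Daouia et al. (2010, Theorem 2.2(i)), who obtain other limit laws for the random orders $1-k/N_x$, $k\ge1$.

## 5 Illustrations

### 5.1 Example 1

Take the Cobb–Douglas design of ADT: $Y=X^{1/2}e^{-U}$, with $X$ uniform on $(0,1)$ and $U$ an independent exponential variable with mean $1/3$. For $0<x<1$ we have $\varphi(x)=\sqrt x$ and $F(y/x)=3s^2-2s^3$, where $s=y/\sqrt x\in[0,1]$. The median frontier is $q_{1/2}(x)=\sqrt x/2$, and Theorem 4.1 gives $\sigma^2(x,1/2)=1/9$.

At the full frontier, $g_0=3/\sqrt x$ and $a_1=1/(2\sqrt x)$, so $\ell_x=3$. This matches the exact formula
$$P\big(X\le x,\ Y>\sqrt x-\delta\big)=\delta^2\big(3-2\delta/\sqrt x\big),\qquad 0\le\delta\le\sqrt x .$$

### 5.2 Example 2

Let $(X,Y)$ be uniform on the unit square and $0<x<1$. The density is positive up to the frontier $\varphi\equiv1$, which is smooth but flat. Here
$$P\big(n(1-\widehat\varphi_n(x))\ge t\big)=(1-xt/n)^n\to e^{-xt}.$$
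The error is of order $1/n$, so it vanishes under the normalization $n^{1/2}$ of Theorem 4.3. The degenerate case of that theorem does occur.

## 6 Conclusions

The limit theorems of ADT reduce to the sign of one sum of independent variables. At a fixed order, with a positive derivative at the quantile, a second-order expansion gives the joint Gaussian law. When $n(1-\alpha(n))<1$, the estimator is the FDH estimator itself. The rate proposed by ADT for estimating the full frontier falls in this range for large $n$, so it brings no protection against outliers. The robustness of the quantile approach has to come from orders farther from one.

## APPENDIX: PROOFS

We use the standard descriptions of convergence in law in $\mathbb R^r$ (Billingsley, 1995, Section 29). The convergence $T_n\xrightarrow{\mathcal L}T$ is equivalent to each of the following:

- the characteristic functions converge pointwise to that of $T$;
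- $P(T_n\in A)\to P(T\in A)$ for every Borel set $A$ with $P(T\in\partial A)=0$;
- the distribution functions converge to that of $T$ at its continuity points.

**Proof of Proposition 3.1.** If $N_x=0$, both sides of (2) are true. Otherwise $\widehat F(\cdot/x)$ is nondecreasing and right-continuous, so $\widehat q_{\alpha,n}(x)\le y$ if and only if $\widehat F(y/x)-\alpha\ge0$. Multiplying by $N_x$ gives (2). The sum in (2) equals $(1-\alpha)N_x-B_n(y)$, which gives (3). If $(1-\alpha)N_x<1$, the right side of (3) says that $B_n(y)=0$, that is, $\widehat\varphi_n(x)\le y$. $\square$

**Proof of Theorems 4.1 and 4.2.** Write $q_k=q_\alpha(x^k)$ and $f_k=f(q_k/x^k)$. Let $V_n$ and $h$ be the vectors with coordinates $\sqrt n(\widehat q_{\alpha,n}(x^k)-q_k)$ and $h_\alpha(x^k,X,Y)$, and let $G\sim N_r(0,\Sigma_\alpha)$. Since $F(\cdot/x^k)$ is continuous at $q_k$, we have $F(q_k/x^k)=\alpha$, $q_k>0$ and $P(X\le x^k,Y=q_k)=0$. In particular, $Eh=0$ and $\operatorname{Var}G_k=\sigma^2(x^k,\alpha)>0$.

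Fix $t\in\mathbb R^r$, and take $n$ large enough that every $q_k+t_k/\sqrt n$ is positive. Define the vector $Z_n$ by
$$Z_n^k=\frac{1(X\le x^k)\,\big[1(Y\le q_k+t_k/\sqrt n)-\alpha\big]}{f_k\,F_X(x^k)} .$$
Let $Z_{n,i}$ be its value at $(X_i,Y_i)$, and put $T_n=n^{-1/2}\sum_iZ_{n,i}$. By (2),
$$\{V_n\le t\}=\{T_n\ge0\}. \tag{6}$$

The vectors $Z_n$ are uniformly bounded and tend to $-h$ almost surely, so $E[Z_nZ_n^\top]\to\Sigma_\alpha$. By the definition of the derivative,
$$\sqrt n\,EZ_n^k=\frac{\sqrt n\,\big[F(q_k+t_k/\sqrt n\,/\,x^k)-\alpha\big]}{f_k}\longrightarrow t_k .$$
Since $e^{\mathrm iz}=1+\mathrm iz-z^2/2+O(|z|^3)$ for real $z$, it follows that for every $\theta\in\mathbb R^r$,
$$Ee^{\mathrm i\theta^\top T_n}=\Big(1+\frac{\mathrm i\theta^\top t-\frac12\theta^\top\Sigma_\alpha\theta+o(1)}{n}\Big)^{n}\longrightarrow e^{\mathrm i\theta^\top t-\frac12\theta^\top\Sigma_\alpha\theta}. \tag{7}$$
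Hence $T_n\xrightarrow{\mathcal L}t-G$. No coordinate of $G$ has an atom, so $t-G$ lies on the boundary of the nonnegative orthant with probability zero. By (6),
$$P(V_n\le t)\longrightarrow P(t-G\ge0)=P(G\le t).$$
This proves Theorem 4.2. The case $r=1$ is the asymptotic normality in Theorem 4.1, and it implies consistency. $\square$

**Proof of Theorem 4.3.** Put $\pi(\delta)=P(X\le x,\,Y>\varphi(x)-\delta)$ and $\delta_n=tn^{-1/(p+1)}$. We have $\varphi(x)>0$ because $Y$ has a density. For large $n$ we also have $(1-\alpha(n))N_x<1$, so by (3) the probability in (5) equals
$$P\big(B_n(\varphi(x)-\delta_n)=0\big)=\big(1-\pi(\delta_n)\big)^n .$$
It therefore suffices to show that
$$\pi(\delta)/\delta^{p+1}\to\ell_x\quad\text{as }\delta\downarrow0. \tag{8}$$

Near $x$, the continuity of $\varphi$ shows that the region above its graph is covered by the null events (1) at rational input levels. So we may take $g(u,y)=0$ for $u$ near $x$ and $y\ge\varphi(u)$. By (4), $g$ is then bounded near $(x,\varphi(x))$.

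For $M>0$, let $\pi_M(\delta)$ be the part of $\pi(\delta)$ on which $X_j\ge x_j-M\delta$ for all $j$. By (1) and a change of variables,
$$\frac{\pi_M(\delta)}{\delta^{p+1}}=\int_{[0,M]^p\times[0,1]}g\big(x-\delta v,\ \varphi(x)-\delta w\big)\,dv\,dw .$$
Since $\varphi(x-\delta v)=\varphi(x)-\delta\,a^\top v+o(\delta)$, the integrand tends to $g_0$ if $a^\top v<w$ and to $0$ if $a^\top v>w$. By bounded convergence,
$$\frac{\pi_M(\delta)}{\delta^{p+1}}\longrightarrow g_0\operatorname{vol}\big\{(v,w)\mid v\in[0,M]^p,\ a^\top v<w\le1\big\}. \tag{9}$$

Each $a_j$ is nonnegative, as $\varphi$ is nondecreasing. If some $a_j=0$, the volume in (9) tends to infinity with $M$, and (8) follows from $\pi\ge\pi_M$.

If all $a_j>0$, take $M>1/\min_ja_j$. The set in (9) is then a simplex of volume $1/((p+1)!\,a_1\cdots a_p)$. Let $e_j$ be the $j$th unit vector. For small $\delta$ we have $\varphi(x-M\delta e_j)<\varphi(x)-\delta$ for every $j$, so (1) at the points $x-M\delta e_j$ gives $\pi(\delta)=\pi_M(\delta)$. This proves (8), and hence (5). The statements about the limit law follow because $\widehat q_{\alpha(n),n}(x)\le\varphi(x)$ almost surely. $\square$

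**Proof of Proposition 4.4.** Use the notation of the proof of Theorem 4.2 with $r=1$, and let $W_n=n^{-1/2}\sum_ih_\alpha(x,X_i,Y_i)$. For $s\in\mathbb R$, append to $Z_n$ the coordinate $s/\sqrt n-h$. Like $Z_n$, it is uniformly bounded and tends to $-h$. Its mean is $s/\sqrt n$, and the corresponding coordinate of $T_n$ is $s-W_n$.

The expansion (7) now gives $T_n\xrightarrow{\mathcal L}(t-G,\,s-G)$, so that
$$P(V_n\le t,\ W_n\le s)\to P(G\le t,\ G\le s).$$
Thus $(V_n,W_n)\xrightarrow{\mathcal L}(G,G)$, and $V_n-W_n\to0$ in probability. $\square$

**Proof of Proposition 4.5.** By the law of large numbers, $N_x/n\to F_X(x)$ in probability. If $c<1$, then $(1-\alpha(n))N_x<1$ with probability tending to one. On this event the estimator equals $\widehat\varphi_n(x)=\widehat q_{1,n}(x)$, which satisfies (5) by Theorem 4.3.

If $c>1$, then along a subsequence $(1-\alpha(n))N_x\ge1$ with probability tending to one. By (3), along that subsequence the probability in (5) is at least $P\big(B_n(\varphi(x)-\delta_n)\le1\big)-o(1)$. With $\lambda=\ell_xt^{p+1}$, (8) gives
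$$P\big(B_n(\varphi(x)-\delta_n)\le1\big)=(1-\pi(\delta_n))^n+n\pi(\delta_n)(1-\pi(\delta_n))^{n-1}\longrightarrow(1+\lambda)e^{-\lambda}.$$
This exceeds $e^{-\lambda}$, so (5) fails. $\square$
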